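\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{teo}{Theorem}[section]
\newtheorem{lem}[teo]{Lemma}
\newtheorem{cor}[teo]{Corollary}
\newtheorem{defi}[teo]{Definition}
\newtheorem{ass}[teo]{Assumption}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}

\title{Nearly sharp noise floors for strongly convex optimization with relative gradient errors and frequent failures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how small an optimality gap can be guaranteed for a smooth strongly convex function with condition number $\kappa$. Function values have error at most $\varepsilon_f$. Gradient estimates have relative error at most $\eta\le1/2$ with probability $1-\delta_g$ and are arbitrary otherwise. This is the information used by the linesearch Newton-CG method of Bellavia, Fabrizi and Morini, with the gradient tolerance held at a given level. For fixed $\delta_g\in[3/4,1)$ and $\alpha\in(0,1)$, and in dimension $n\ge\kappa^3$, we prove that every algorithm needs a number of oracle calls superpolynomial in $\kappa$ to reach the gap $\kappa^{-\alpha}(1+\eta^2\kappa)\varepsilon_f$. This holds even if accurate gradients come with accurate Hessians. Conversely, for every fixed $\delta_g<1$, the gap $O((1+\eta^2\kappa)\varepsilon_f)$ is reached with high probability using a number of calls polynomial in $n$, $\kappa$ and the logarithm of the required gap reduction. The upper bound counts calls only, and the internal work of its method is exponential in $n$.
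\end{abstract}

\section{Introduction}

We study the accuracy that can be attained in the problem
\begin{equation}\label{problem}
\min_{x\in\RR^n}f(x),
\end{equation}
where $f$ is smooth and strongly convex with condition number $\kappa$. The information on $f$ has three defects. Function values carry an error of at most $\varepsilon_f$. A gradient estimate fails with probability at most $\delta_g$ and is then arbitrary. When it does not fail, it has relative error at most $\eta$.

Linesearch methods with such gradients were analyzed in \cite{CS} for exact values and in \cite{BCS,JSX} for noisy values; see \cite{survey} for a review of inexact oracles. Bellavia, Fabrizi and Morini \cite{BFM} extended the analysis to Newton-CG steps. Their gradient tolerance is the product $t_k\eta_k$ of the steplength and the forcing term. Their bound for bounded noise requires $\delta_g<1/2$. With the worst-case constants of their Lemma 2.1, it also requires a target gap of order at least $\kappa^3\varepsilon_f$ \cite[Assumption 3.4]{BFM}.

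Scheinberg and Xie \cite{SX} have since shown, for stationarity of smooth functions, that failure probabilities above $1/2$ can be handled in the presence of noise. In all these analyses the decrease produced by an accurate step has to outweigh the noise. On strongly convex problems this reasoning certifies a gap of order $\kappa\varepsilon_f$ at best.

We determine how far the requirements of \cite{BFM} on the failure probability, the tolerance and the target gap can be relaxed together. For fixed $\delta_g\in[3/4,1)$, for $\eta\le1/2$ and in dimension $n=\lceil\kappa^3\rceil$, the smallest gap that polynomially many oracle calls can guarantee is
\begin{equation}\label{law}
(1+\eta^2\kappa)\,\varepsilon_f,
\end{equation}
up to a factor $\kappa^{o(1)}$. We call this gap the noise floor. Our main result is the lower bound, which applies to all randomized algorithms. To our knowledge, no lower bound growing with $\kappa$ was known for the noise floor in this model. The upper bound holds for every $\delta_g<1$ and every $n$, but it is not computationally efficient.

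The term $\eta^2\kappa\varepsilon_f$ needs all three defects. It vanishes if $\varepsilon_f=0$ or $\eta=0$, and a majority vote removes the floor altogether if $\delta_g<1/2$ and $\eta\le1/5$. Our lower bound does not cover the range $1/2\le\delta_g<3/4$.

Section \ref{sec2} describes the oracle. Section \ref{sec3} constructs the hard problems and proves the lower bound. Section \ref{sec4} gives the method that attains (\ref{law}). In Section \ref{sec5} we combine the two bounds and compare them with earlier work.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\preceq$ is the semidefinite order, and $\log$ is the natural logarithm.

\section{Our setting}\label{sec2}

A \emph{call} at a point $x$ returns a number $\tilde f(x)$, a vector $G$ and a symmetric matrix $H$. An algorithm chooses the point of each call from the previous answers and its own random numbers. It may repeat points, and it knows all the constants in the assumptions below. Only calls are counted.

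\subsection{Assumptions}

\begin{ass}\label{af}{\rm (objective)}
The function $f$ is twice continuously differentiable and $\lambda_1I\preceq\nabla^2f(x)\preceq\lambda_nI$ for all $x$, with $\lambda_1>0$.
\end{ass}

We write $\kappa=\lambda_n/\lambda_1$, $x^*$ for the solution of (\ref{problem}), and $f^*=f(x^*)$.

\begin{ass}\label{av}{\rm (function values)}
Every call satisfies $|\tilde f(x)-f(x)|\le\varepsilon_f$.
\end{ass}

\begin{ass}\label{ag}{\rm (gradients)}
Let $\eta\in[0,1/2]$ and $\delta_g\in[0,1)$. A call at $x$ is \emph{true} if
\[
\|G-\nabla f(x)\|\le\eta\|G\|.
\]
Conditionally on $x$ and on the past, each call is true with probability at least $1-\delta_g$.
\end{ass}

\begin{ass}\label{ah}{\rm (Hessians)}
Every call satisfies $\lambda_1I\preceq H\preceq\lambda_nI$.
\end{ass}

\begin{defi}
For $\epsilon>0$, the hitting time $N_\epsilon$ is the index of the first call made at a point $x$ with $f(x)-f^*\le\epsilon$.
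\end{defi}

An algorithm can spend one more call at its output, so a lower bound on $N_\epsilon$ also applies to outputs.

These are Assumptions 2.2, 2.3, 2.5 and 2.6 of \cite{BFM}, with $t_k\eta_k$ replaced by a fixed tolerance $\eta$ as in Carter's condition \cite{Carter}. An oracle satisfying Assumption \ref{ag} meets the requirement of \cite{BFM} whenever $t_k\eta_k\ge\eta$. Thus $\eta$ is the finest tolerance that a method may request.

A lower bound on the floor has to involve frequent failures, by the classical majority argument \cite{NY}. Let $\delta_g<1/2$ and $\eta\le1/5$, and draw $M$ estimates $G_i$ at $x$. With probability at least $1-e^{-(1-2\delta_g)^2M/2}$, the gradient lies in more than half of the balls with center $G_i$ and radius $\eta\|G_i\|$. Any vector $g$ with the same property shares a ball with it, so
\[
\|g-\nabla f(x)\|\le\frac{2\eta}{1-\eta}\|\nabla f(x)\|\le\frac12\|\nabla f(x)\|.
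\]
The step $-g/\lambda_n$ then multiplies the gap by at most $1-3/(4\kappa)$, and no function value has been used.

\section{A lower bound on the noise floor}\label{sec3}

The hard problems have two blocks of variables, $z$ and $y$. In the first block we build $2^D$ convex functions whose gradients take only a few distinct values at any one point, and of which at most one has a small gradient there. The oracle returns one of these few values at random, which says nothing about the function in use. The large gradient in $z$ then allows the relative error to conceal a slope in $y$.

Let $D\ge3$ be an integer and set
\[
\rho=\frac1{4D},\qquad \tau=\frac{\rho}{8D},\qquad q=\frac{4D}{\tau}=128D^3.
\]
We use one of two choices of weights $W_1,\dots,W_D$, a scale $\Lambda$ and a list size $m$.
\begin{itemize}
\item[(A)] $D=b^r-1$ for integers $b,r\ge2$, with $m=r+2$ and $\Lambda=q^{rb}$. If the last nonzero digit of $j$ in base $b$ is $d$, in the place of $b^i$, then $W_j=q^{ib+d}$.
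\item[(B)] $m=D+1$, $\Lambda=q^4$ and $W_j=q$ for all $j$.
\end{itemize}
In both cases $\Lambda\ge q^4$ and $q\le W_j\le\Lambda/q$.

\begin{lem}\label{weights}
In case {\rm(A)}, let $1\le j\le k\le D$. The largest of $W_j,\dots,W_k$ is at least $q$ times each of the others. Its index is one of the $r$ numbers $b^i\lfloor k/b^i\rfloor$, $0\le i<r$.
\end{lem}

\begin{proof}
Let $i$ be the largest integer such that $[j,k]$ contains a multiple of $b^i$. Then $i<r$. The multiples of $b^i$ in $[j,k]$ lie strictly between two consecutive multiples of $b^{i+1}$. Hence their exponents $ib+d$ are strictly increasing, and the last of these multiples is $b^i\lfloor k/b^i\rfloor$. Every other index in $[j,k]$ has exponent less than $ib$.
\end{proof}

A \emph{node} is a binary word $u$ of length $|u|\le D$, and a \emph{leaf} is a node of length $D$. We write $u\le w$ if $u$ is a prefix of $w$, and $u<w$ if it is a proper prefix. For $u\neq\emptyset$, the node $\bar u$ is obtained by changing the last letter of $u$.

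Let $n_1=4(D+1)(D/\tau)^2$. This is an integer and $n_1\le\Lambda$. Choose unit vectors $a_u\in\RR^{n_1}$, $u\ne\emptyset$, with
\begin{equation}\label{orth}
|a_u^Ta_w|\le\tau/D\qquad(u\ne w).
\end{equation}
They exist because, by Hoeffding's inequality, independent normalized sign vectors violate (\ref{orth}) with probability at most $4^{D+1}e^{-2(D+1)}<1$.

For $z\in\RR^{n_1}$ and $u\ne\emptyset$ define
\begin{align*}
s_u(z)&=a_u^Tz, & P_u(z)&=\max_{w\ge u}|s_w(z)|,\\
B_u(z)&=W_{|u|}\big(P_u(z)-|u|\tau\big), & C_u(z)&=\max_{w\ge u}B_w(z),\\
\ell_u(z)&=\max\{1-s_u(z),\,C_{\bar u}(z)\}-|u|\rho, & \ell_\emptyset(z)&=\Lambda(\|z\|-D).
\end{align*}
Finally, for every node $u$ let
\[
\phi_u(z)=\max_{w\le u}\ell_w(z).
\]
All these functions are convex and $\Lambda$-Lipschitz. For a leaf $\pi$, the terms $1-s_u$ in $\phi_\pi$ reward moving along the vectors on the path to $\pi$. The terms $C_{\bar u}$ penalize moving along the other vectors.

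\begin{lem}\label{values}
The following hold.
\begin{enumerate}
\item[(i)] For each leaf $\pi$ there is $z^\pi$ with $\|z^\pi\|\le D$ and $\phi_\pi(z^\pi)\le0$.
\item[(ii)] For each $z$, at most one leaf $\pi$ has $\phi_\pi(z)<1/2$.
\item[(iii)] If $\|z\|\ge2D$, then $\ell_\emptyset(z)\ge\Lambda\|z\|/2\ge\ell_u(z)+1$ for all $u\ne\emptyset$. For all $z$ and all leaves $\pi$, $0\le\phi_\pi(z)-\ell_\emptyset(z)\le2D\Lambda$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Take $z^\pi=\sum_{\emptyset\ne u\le\pi}a_u$. Then $\|z^\pi\|\le D$ and $\ell_\emptyset(z^\pi)\le0$. By (\ref{orth}), $s_w(z^\pi)$ is within $\tau$ of $1$ if $w\le\pi$, and within $\tau$ of $0$ otherwise. For $\emptyset\ne u\le\pi$ this gives $1-s_u(z^\pi)\le\tau\le\rho$ and $C_{\bar u}(z^\pi)\le0$, so $\ell_u(z^\pi)\le0$.

(ii) Two distinct leaves have prefixes $u$ and $\bar u$ for some $u$. If $s_u(z)\le1/4$, then $\ell_u(z)\ge3/4-D\rho=1/2$. Otherwise $C_u(z)\ge q(1/4-D\tau)\ge1$, and $\ell_{\bar u}(z)\ge1/2$.

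(iii) For $u\ne\emptyset$ we have $\ell_u(z)\le1+\Lambda\|z\|/q$. This proves the first claim, and hence the second when $\|z\|\ge2D$. When $\|z\|\le2D$, use $|\ell_\emptyset(z)|\le D\Lambda$ and $\ell_u(z)\le D\Lambda$.
\end{proof}

\begin{lem}\label{order}
If $\emptyset\ne u<w$, then $\ell_w\le\max\{\ell_u,\ell_{\bar u}\}-\rho/2$ on $\RR^{n_1}$.
\end{lem}

\begin{proof}
Since $u<\bar w$, we have $C_{\bar w}\le C_u$. Where $P_u\le\rho/4$, we have $1-s_w\le1-s_u+\rho/2$. Elsewhere $|u|\tau\le\rho/8\le P_u/2$, so
\[
C_u\ge qP_u/2\ge1+P_u\ge1-s_w.
\]
In both cases $\max\{1-s_w,C_{\bar w}\}\le\max\{1-s_u,C_u\}+\rho/2$. Now subtract $|w|\rho\ge|u|\rho+\rho$.
\end{proof}

The next lemma is the core of the construction. In case (A), it bounds the number of local shapes of the functions $\phi_\pi$ independently of $b$.

\begin{lem}\label{local}
Let $\mathcal B$ be the closed ball of radius $3\Lambda^{-2}$ around a point $z$. The leaves can be divided into at most $m$ classes so that $\phi_\pi-\phi_{\pi'}$ is constant on $\mathcal B$ whenever $\pi$ and $\pi'$ are in the same class.
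\end{lem}

\begin{proof}
We have $6/\Lambda\le\rho/4$. So if one $\Lambda$-Lipschitz function exceeds another by at least $\rho/4$ at $z$, it is at least as large throughout $\mathcal B$. We use this repeatedly to drop terms from maxima. If $\|z\|\ge2D$, Lemma \ref{values}(iii) gives a single class. Assume from now on that $\|z\|\le2D$.

Let $u_0=\emptyset$, and let $u_j$ be the child of $u_{j-1}$ with the smaller value of $\ell$ at $z$, taking the letter $0$ in a tie. Put
\[
L_j=\ell_{\bar u_j}(z),\qquad M_j=\phi_{u_j}(z).
\]
By Lemma \ref{order},
\begin{equation}\label{below}
\ell_w(z)\le L_j-\rho/2\qquad\text{if } w>u_j\text{ or }w>\bar u_j\quad(j\ge1).
\end{equation}
In particular $L_{j+1}\le L_j-\rho/2$, while $M_j$ is nondecreasing. Hence there is $J\in\{0,\dots,D\}$ such that, for $1\le j\le D$,
\begin{equation}\label{defJ}
L_j\ge M_{j-1}-\rho/4\quad\Longleftrightarrow\quad j\le J.
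\end{equation}

Every leaf extends either $u_J$ or one of $\bar u_1,\dots,\bar u_J$. Any node $w>u_J$ has $\ell_w(z)\le L_{J+1}<M_J-\rho/4$. Thus $\phi_\pi=\phi_{u_J}$ on $\mathcal B$ if $\pi\ge u_J$. By (\ref{below}), $\phi_\pi=\phi_{\bar u_j}$ on $\mathcal B$ if $\pi\ge\bar u_j$. This gives $J+1\le D+1$ classes and settles case (B).

In case (A), it remains to show that the functions $\phi_{\bar u_j}$, $1\le j<J$, form at most $r$ classes. Fix such a $j$. By (\ref{below}) and (\ref{defJ}),
\begin{equation}\label{gap}
L_j\ge L_{j+1}+\rho/2\ge M_j+\rho/4,
\end{equation}
so $\phi_{\bar u_j}=\ell_{\bar u_j}$ on $\mathcal B$.

We claim that $P_{u_j}(z)\ge(j+1)\tau$. Otherwise $C_{u_{j+1}}(z)<0$ and $P_{u_j}(z)\le\rho/8$, which give
\[
L_{j+1}\le1+\rho/8-(j+1)\rho,\qquad M_j\ge\ell_{u_j}(z)\ge1-\rho/8-j\rho.
\]
These contradict (\ref{defJ}) for the index $j+1\le J$. The claim and $\|z\|\le2D$ yield
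\begin{equation}\label{active}
\tau W_j\le B_{u_j}(z)\le2DW_j\qquad(1\le j<J).
\end{equation}
Since $\tau W_j\ge4D$ and $1-s_{\bar u_j}(z)\le1+2D$, it follows that
\begin{equation}\label{back}
\phi_{\bar u_j}=\ell_{\bar u_j}=C_{u_j}-j\rho\quad\text{on }\mathcal B\qquad(1\le j<J).
\end{equation}

Next, $C_{\bar u_j}(z)-j\rho\le\ell_{u_j}(z)\le M_j$. With (\ref{gap}) and (\ref{back}) this gives $C_{\bar u_j}(z)\le C_{u_j}(z)-\rho/4$. So, for $2\le j<J$, the last term in the identity
\[
C_{u_{j-1}}=\max\{B_{u_{j-1}},C_{u_j},C_{\bar u_j}\}
\]
can be dropped on $\mathcal B$. Writing $k=J-1$ and iterating, we obtain
\[
C_{u_j}=\max\{B_{u_j},\dots,B_{u_k},C_{u_k}\}\quad\text{on }\mathcal B\qquad(1\le j\le k).
\]
Let $i$ be the index of the largest of $W_j,\dots,W_k$. For any other $i'\in[j,k]$, Lemma \ref{weights} and (\ref{active}) give
\[
B_{u_i}(z)\ge\tau qW_{i'}=4DW_{i'}\ge B_{u_{i'}}(z)+1.
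\]
Therefore $\phi_{\bar u_j}=\max\{B_{u_i},C_{u_k}\}-j\rho$ on $\mathcal B$. By Lemma \ref{weights}, the index $i$ takes at most $r$ values as $j$ varies.
\end{proof}

We now smooth the functions locally, following Guzm\'an and Nemirovski \cite{GN}.

\begin{lem}\label{smooth}
There are convex $C^\infty$ functions $\hat\phi_\pi$ with $|\hat\phi_\pi-\phi_\pi|\le1/16$ and $\nabla^2\hat\phi_\pi\preceq\Lambda^3I$ such that, for each $z$, the pair $(\nabla\hat\phi_\pi(z),\nabla^2\hat\phi_\pi(z))$ takes at most $m$ values as $\pi$ ranges over the leaves.
\end{lem}

\begin{proof}
Take the Moreau envelope $\min_{z'}\{\phi_\pi(z')+\frac12\Lambda^3\|z'-z\|^2\}$. It is convex and $\Lambda$-Lipschitz, its gradient is $\Lambda^3$-Lipschitz, and it is within $1/(2\Lambda)$ of $\phi_\pi$. The minimum is attained within distance $\Lambda^{-2}$ of $z$.

Let $\hat\phi_\pi$ be the convolution of the envelope with a fixed smooth probability density supported in the ball of radius $\Lambda^{-2}$. Convexity and the bound on the curvature are preserved, and $|\hat\phi_\pi-\phi_\pi|\le2/\Lambda\le1/16$. If $\phi_\pi-\phi_{\pi'}$ is constant within distance $3\Lambda^{-2}$ of $z$, then $\hat\phi_\pi-\hat\phi_{\pi'}$ is constant within distance $\Lambda^{-2}$ of $z$. Lemma \ref{local} completes the proof.
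\end{proof}

\subsection{Analysis of the hitting time}

We add the second block of variables. Hiding a random direction under the noise in function values is an idea from lower bounds for methods that use only values \cite{SV,RL}. Here the direction must also be hidden from the gradients, which is the purpose of the first block.

\begin{teo}\label{lower}
Let $D$, $m$ and $\Lambda$ be as in {\rm(A)} or {\rm(B)}. Let $\lambda_1,\varepsilon_f>0$ and $\eta\in[0,1/2]$, and suppose that
\[
\delta_g\ge1-\frac1m,\qquad\kappa\ge\Lambda^5,\qquad n\ge\kappa^3,\qquad
\epsilon\le\frac{(1+\eta^2\kappa)\,\varepsilon_f}{\Lambda^8}.
\]
For every algorithm there are a function and an oracle satisfying Assumptions \ref{af}--\ref{ah}, with $f(0)-f^*\le\kappa\varepsilon_f$, such that
\[
\PP\big(N_\epsilon\le2^{D-3}\big)\le\frac14,\qquad\text{and hence}\qquad\E[N_\epsilon]\ge2^{D-4}.
\]
Moreover, with conditional probability at least $1-\delta_g$, each call is true and also satisfies $\|H-\nabla^2f(x)\|\le\eta\lambda_1$.
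\end{teo}

\begin{proof}
Rescaling $f$ and $x$ preserves $\kappa$, $\epsilon/\varepsilon_f$ and all relative errors. We may therefore assume
\[
\varepsilon_f=\Lambda^2,\qquad\lambda_n=2\Lambda^3,\qquad\lambda_1=2\Lambda^3/\kappa\le2\Lambda^{-2}.
\]

\emph{The functions.} Write $x=(z,y)\in\RR^{n_1}\times\RR^{n_2}$, where $n_2=n-n_1\ge2(D+1)\kappa^2$. Put $R=3/(\Lambda\lambda_1)$. For a leaf $\pi$ and $v\in\{\pm n_2^{-1/2}\}^{n_2}$, let
\[
f_\pi(x)=\hat\phi_\pi(z)+\lambda_1\|x\|^2,\qquad
f_{\pi,v}(x)=f_\pi(x)-\frac{\eta R}{\Lambda}\,\chi(y/R),
\]
where $\chi(y)=v^Ty/s$ and $s=(1+\|y\|^2)^{1/2}$. Differentiation gives
\begin{align*}
\nabla\chi&=s^{-1}(I-s^{-2}yy^T)v,\\
\nabla^2\chi&=-s^{-3}\big(vy^T+yv^T+(v^Ty)I\big)+3s^{-5}(v^Ty)yy^T.
\end{align*}
So $\|\nabla\chi\|\le1$ and $\|\nabla^2\chi\|\le6\|y\|/s^3\le3$. Also $\eta R/\Lambda=3\eta\kappa/(2\Lambda^5)\le\kappa/8$. Thus the difference $\psi=f_{\pi,v}-f_\pi$ vanishes at $y=0$ and satisfies
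\begin{equation}\label{pert}
|\psi|\le\frac{\kappa\,|v^Ty|}{8\|y\|},\qquad\|\nabla\psi\|\le\frac\eta\Lambda,\qquad\|\nabla^2\psi\|\le\eta\lambda_1.
\end{equation}
The Hessians of $f_\pi$ and $f_{\pi,v}$ lie between $\lambda_1I$ and $(\Lambda^3+3\lambda_1)I\preceq\lambda_nI$, so Assumption \ref{af} holds. The bound on the initial gap follows from $f_{\pi,v}(0)\le2$ and $f_{\pi,v}\ge-D\Lambda-1-\kappa/8$.

By Lemma \ref{values}(i), $f_\pi(z^\pi,0)\le1/16+\lambda_1D^2\le1/8$. For $t=\eta/(4\Lambda\lambda_1)\le R$ we then get
\begin{equation}\label{fstar}
f^*\le f_{\pi,v}(z^\pi,tv)\le\frac18+\lambda_1t^2-\frac{\eta t}{2\Lambda}=\frac18-\frac{\eta^2\kappa}{32\Lambda^5}.
\end{equation}

\emph{Ordinary points.} Call $x$ \emph{ordinary} for $(\pi,v)$ if
\[
\phi_\pi(z)\ge1/2\qquad\text{and}\qquad|v^Ty|\le\|y\|/\kappa.
\]
At such a point $f_{\pi,v}(x)\ge1/2-1/16-1/8\ge1/4$. By (\ref{fstar}),
\begin{equation}\label{far}
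f_{\pi,v}(x)-f^*\ge\frac18+\frac{\eta^2\kappa}{32\Lambda^5}>\frac{1+\eta^2\kappa}{\Lambda^6}\ge\epsilon.
\end{equation}
We also have $f_\pi(z,0)-f_\pi(z^\pi,0)\ge1/4$. If $\|z\|\ge2D$, this difference is at least $\|z\|$ by Lemma \ref{values}(iii). Since $\|z-z^\pi\|\le\|z\|+D$, convexity gives
\begin{equation}\label{big}
\|\nabla f_\pi(x)\|\ge\|\nabla_zf_\pi(z,0)\|\ge\frac1{12D}\ge\frac1\Lambda.
\end{equation}

\emph{The oracle.} For each $z$, list the lexicographically first leaf for each value of the pair in Lemma \ref{smooth}. Repeat the first entry until the list has length $m$. The \emph{reference oracle} draws $\pi'$ uniformly from this list, independently at each call, and returns
\[
\tilde f(x)=\ell_\emptyset(z)+\lambda_1\|x\|^2,\qquad G=\nabla f_{\pi'}(x),\qquad H=\nabla^2f_{\pi'}(x).
\]
It does not depend on $(\pi,v)$. The oracle for $f_{\pi,v}$ gives the reference answer at ordinary points, and the exact value, gradient and Hessian at all other points.

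Assumption \ref{ah} clearly holds. At an ordinary point, the error in the value is at most $2D\Lambda+1/16+1/8\le\varepsilon_f$, by Lemma \ref{values}(iii) and (\ref{pert}). With probability at least $1/m$ we have $G=\nabla f_\pi(x)$ and $H=\nabla^2f_\pi(x)$. In that event (\ref{pert}) and (\ref{big}) give
\[
\|G-\nabla f_{\pi,v}(x)\|\le\eta/\Lambda\le\eta\|G\|,\qquad\|H-\nabla^2f_{\pi,v}(x)\|\le\eta\lambda_1.
\]
This proves Assumptions \ref{av} and \ref{ag} and the last claim of the theorem.

\emph{The hitting time.} Draw $\pi$ and $v$ uniformly and independently. By Lemma \ref{values}(ii) and Hoeffding's inequality, a fixed point fails to be ordinary with probability at most
\[
2^{-D}+2e^{-n_2/(2\kappa^2)}\le2^{1-D}.
\]
Run the algorithm against the reference oracle. Its points are independent of $(\pi,v)$, so the first $2^{D-3}$ of them are all ordinary with probability at least $3/4$. On that event, the run against the oracle for $f_{\pi,v}$ with the same random numbers visits the same points. Then $N_\epsilon>2^{D-3}$ by (\ref{far}). Averaging shows that some fixed pair $(\pi,v)$ has the stated property.
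\end{proof}

\section{A matching upper bound}\label{sec4}

A descent step of length $O(1/\lambda_n)$ gains too little to be checked against the noise. An ascent step is different: by convexity it gains at least what the gradient predicts, whatever its length. We use ascent steps to find a point at which all plausible gradient estimates nearly agree about a set of candidate minimizers. We then discard candidates by a vote. The ascent step is that of the generalized power method \cite{JNRS}, and the elimination is in the spirit of the halving algorithm \cite{Lit}. Hessians are not used.

Set
\begin{equation}\label{Gamma}
p=1-\delta_g,\qquad K=\frac{400}{p},\qquad\Gamma=32K+256\,\eta^2\kappa K^3,\qquad\theta=\frac1{5\kappa\Gamma}.
\end{equation}
An iteration starts from a point $x$ and a number $\Delta>0$ with
\begin{equation}\label{inv}
f(x)-f^*\le\Delta,\qquad\Delta\ge2\Gamma\varepsilon_f.
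\end{equation}
Put $\nu=\Delta/\Gamma$ and $R=\sqrt{2\Delta/\lambda_1}$, so that $\|x^*-x\|\le R$. Let
\[
d(z)=f(x+z)-f(x),\qquad\tilde d(z)=\tilde f(x+z)-\tilde f(x).
\]
Then $|d-\tilde d|\le\nu$.

The iteration keeps a finite set $X$ of candidates for $x^*-x$, all of norm at most $R$. For functions $a,a':X\to\RR$ write
\[
\langle a,a'\rangle=\frac1{|X|}\sum_{z\in X}a(z)a'(z),\qquad\|a\|_X=\langle a,a\rangle^{1/2},\qquad a^+=\max\{a,0\},
\]
and define
\[
y(a)=\frac1{|X|}\sum_{z\in X}a(z)z,\qquad F(a)=d(y(a))+\frac\Delta4\langle a,1\rangle.
\]
The estimate $\tilde F$ is defined in the same way from $\tilde d$. The function $F$ is convex and $F(0)=0$. Its gradient at $a$ is the function $z\mapsto\nabla d(y(a))^Tz+\Delta/4$.

\begin{center}
\fbox{\parbox{0.94\textwidth}{
\textbf{Algorithm 4.1: one iteration from $(x,\Delta)$}

\smallskip
As soon as any computed value satisfies $\tilde d(z)\le-2\nu$, including one computed for $\tilde F$, replace $x$ by $x+z$ and stop (successful iteration).

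\smallskip
\textbf{Step 0.} Let $X$ be a maximal $\sqrt{\Delta/(4\lambda_n)}$-separated subset of $\{z:\|z\|\le R\}$.

\smallskip
\textbf{Step 1.} If $X=\emptyset$, replace $\Delta$ by $\Delta/2$ and stop (unsuccessful iteration). Otherwise set $a\equiv1$ and compute $\tilde F(a)$.

\smallskip
\textbf{Step 2.} Set $y=y(a)$ and $t=\|a\|_X$. Draw a batch of estimates $g_1,\dots,g_M$ at $x+y$. For each $i$, compute $\tilde d(y-g_i/(2\lambda_n))$ and define $u_i(z)=g_i^Tz+\Delta/4$ on $X$.

\smallskip
\textbf{Step 3.} Let $\mathcal U$ consist of $a/t$ and of those functions $u_i^+/\|u_i^+\|_X$, $u_i^+\ne0$, whose maximum is at most $\sqrt\kappa\,\Gamma$. Compute $\tilde F((t-\theta)e)$ for all $e\in\mathcal U$. If one of these values is at least $(K-5)\nu$, set $a=(t-\theta)e$ for that $e$ and go to Step 2.

\smallskip
\textbf{Step 4.} Set $\beta_i=\langle u_i,a\rangle$. Call $i$ \emph{admissible} if
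\[
\beta_i\ge(K-7)\nu\qquad\text{and}\qquad t\|u_i^+\|_X\le\beta_i+5\nu.
\]
Keep in $X$ only the points $z$ such that $u_i(z)\le\beta_i$ for at least $pM/2$ admissible indices $i$. Go to Step 1.
}}
\end{center}

In the next three lemmas, Assumptions \ref{af}--\ref{ag} and (\ref{inv}) are in force. We put $\sigma=4K/\Gamma\le1/8$.

\begin{lem}\label{ascent}
Step 2 is executed at most $1/\theta$ times for each set $X$. On entering Step 4, we have $0\le a/t\le\sqrt\kappa\,\Gamma$, $t\le1$, and
\begin{equation}\label{stall}
F(a)\ge(K-6)\nu,\qquad F(te)\le(K-3)\nu,\qquad\langle te,1\rangle\le\sigma\qquad(e\in\mathcal U).
\end{equation}
\end{lem}

\begin{proof}
We have $\|y(a)\|\le R\|a\|_X$, and $\|\nabla d\|\le2\lambda_nR$ on the ball of radius $R$. Hence $F$ is Lipschitz on $\{\|a\|_X\le1\}$ with constant
\[
2\lambda_nR^2+\Delta/4\le5\kappa\Delta=\nu/\theta.
\]
If the iteration does not stop in Step 1, then $\tilde F(1)>\Delta/4-2\nu\ge(K-5)\nu$. Step 3 preserves this lower bound on $\tilde F(a)$, so $F(a)\ge(K-6)\nu$ at every execution of Step 2. As $F(0)=0$, it follows that $t>\theta$ there. Each return to Step 2 lowers $t$ by $\theta$, starting from $t=1$. This gives the count. The bounds on $a/t$ follow by induction from the definition of $\mathcal U$.

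On entering Step 4, $\tilde F((t-\theta)e)<(K-5)\nu$ for all $e\in\mathcal U$. The noise and the Lipschitz bound each add at most $\nu$, so $F(te)\le(K-3)\nu$. Since all computed values of $\tilde d$ exceed $-2\nu$, we also have $\frac\Delta4(t-\theta)\langle e,1\rangle\le(K-3)\nu$. Adding $\frac\Delta4\theta\langle e,1\rangle\le\nu$ gives the last inequality in (\ref{stall}).
\end{proof}

The tolerance enters only in the following lemma. A true estimate that reaches Step 4 has norm $O(\sqrt{\lambda_nK\nu})$, and this limits its error.

\begin{lem}\label{safe}
Suppose that $g_i$ comes from a true call in a batch that reaches Step 4. Then $i$ is admissible, and $u_i(z)\le\beta_i$ for every $z\in X$ with $d(z)\le-3\Delta/8$.
\end{lem}

\begin{proof}
Since $\eta\le1/2$, we have $\nabla d(y)^Tg_i\ge\|g_i\|^2/2$. The iteration did not stop in Step 2, so
\[
-3\nu\le d\Big(y-\frac{g_i}{2\lambda_n}\Big)\le d(y)-\frac{\|g_i\|^2}{8\lambda_n}.
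\]
By (\ref{stall}) with $e=a/t$, we have $d(y)\le F(a)\le(K-3)\nu$. Therefore
\begin{equation}\label{gbound}
\|g_i\|^2\le8\lambda_nK\nu,\qquad R\|g_i\|\le4\sqrt{\kappa K\Gamma}\,\nu.
\end{equation}
Let $u$ be the gradient of $F$ at $a$. Using $\Gamma\ge256\eta^2\kappa K^3$, we get
\begin{equation}\label{uerr}
\max_X|u_i-u|\le\eta R\|g_i\|\le\nu/\sigma\le\Delta/8.
\end{equation}
With (\ref{stall}), this yields $|\langle u_i-u,te\rangle|\le\nu$ for all $e\in\mathcal U$.

Convexity gives $\langle u,a\rangle\ge F(a)-F(0)\ge(K-6)\nu$, so $\beta_i\ge(K-7)\nu$. In particular $\|u_i^+\|_X\ge\beta_i/t\ge\nu$. By (\ref{gbound}) and $\Gamma\ge32K$,
\[
\max_Xu_i\le\big(4\sqrt{\kappa K\Gamma}+\Gamma/4\big)\nu\le\sqrt\kappa\,\Gamma\nu.
\]
Thus $e=u_i^+/\|u_i^+\|_X$ belongs to $\mathcal U$. Convexity and (\ref{stall}) now give
\[
t\|u_i^+\|_X=\langle u_i,te\rangle\le\langle u,te\rangle+\nu\le\langle u,a\rangle+F(te)-F(a)+\nu\le\beta_i+5\nu.
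\]
So $i$ is admissible.

Finally, if $d(z)\le-3\Delta/8$, the convexity of $d$ gives
\[
u(z)\le\nabla d(y)^Ty-d(y)+d(z)+\frac\Delta4\le\langle u,a\rangle-F(a)-\frac\Delta8\le\beta_i-\frac\Delta8.
\]
By (\ref{uerr}), $u_i(z)\le\beta_i$.
\end{proof}

\begin{lem}\label{cut}
Whatever the estimates in the batch, Step 4 removes at least a fraction $1/(2\kappa\Gamma^2)$ of $X$.
\end{lem}

\begin{proof}
Define a probability measure on $X$ by $\omega(S)=\langle a^2,1_S\rangle/t^2$. Let $Y=\{z:a(z)\ge2t^2\}$. By (\ref{stall}),
\[
\omega(X\setminus Y)\le2\langle a,1\rangle\le2\sigma\le1/4.
\]
Fix an admissible $i$, and put $S_i=\{z:u_i(z)\le\beta_i\}$ and $w=\beta_ia/t^2$. Since $\langle u_i^+,a\rangle\ge\beta_i$,
\[
\|u_i^+-w\|_X^2\le\|u_i^+\|_X^2-\frac{\beta_i^2}{t^2}\le\frac{(\beta_i+5\nu)^2-\beta_i^2}{t^2}.
\]
On $S_i\cap Y$ we have $u_i^+\le\beta_i\le w/2$. So the left-hand side is at least $\beta_i^2\,\omega(S_i\cap Y)/(4t^2)$. As $K\ge400$,
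\[
\omega(S_i\cap Y)\le4\Big[\Big(1+\frac5{K-7}\Big)^2-1\Big]\le\frac{50}K=\frac p8.
\]
Each retained point lies in at least $pM/2$ of these sets, and there are at most $M$ of them. The retained part of $Y$ therefore has measure at most $1/4$. Hence the removed set $S$ has $\omega(S)\ge1/2$. On the other hand, $\omega(S)\le\kappa\Gamma^2|S|/|X|$ by Lemma \ref{ascent}.
\end{proof}

\subsection{Complexity analysis}

\begin{teo}\label{upper}
Suppose that Assumptions \ref{af}--\ref{ag} hold, and let $x_0$ and $\Delta_0\ge f(x_0)-f^*$ be given. Let $\xi\in(0,1)$ and $0<\epsilon<\Delta_0$, with
\[
\epsilon\ge2\Gamma\varepsilon_f=O\Big(\frac1p+\frac{\eta^2\kappa}{p^3}\Big)\varepsilon_f,
\]
where $p$ and $\Gamma$ are as in (\ref{Gamma}). Put
\[
T=\big\lceil30\,n\kappa^2\Gamma^4\log(7\sqrt\kappa)\big\rceil\,\big\lceil\log_2(\Delta_0/\epsilon)\big\rceil,\qquad M=\big\lceil8p^{-1}\log(T/\xi)\big\rceil.
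\]
Repeat Algorithm 4.1 from $(x_0,\Delta_0)$ until $\Delta\le\epsilon$. With probability at least $1-\xi$, the process stops after $O(MT)$ calls at a point $x$ with $f(x)-f^*\le\epsilon$.
\end{teo}

\begin{proof}
Conditionally on the past, the number of true calls in a batch stochastically dominates a binomial variable with parameters $M$ and $p$. By Chernoff's bound it is less than $pM/2$ with probability at most $e^{-pM/8}\le\xi/T$. We work on the event that none of the first $T$ batches has fewer than $pM/2$ true calls. Its probability is at least $1-\xi$.

We first show that $f(x)-f^*\le\Delta$ is maintained while at most $T$ batches have been drawn. Together with $\Delta>\epsilon$, this gives (\ref{inv}) at the start of each iteration. A successful iteration lowers $f$ by at least $\nu=\Delta/\Gamma$ and leaves $\Delta$ unchanged.

Suppose that $f(x)-f^*>\Delta/2$. The initial set $X$ contains a point $z$ within distance $\sqrt{\Delta/(4\lambda_n)}$ of $x^*-x$, and
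\[
d(z)\le f^*-f(x)+\Delta/8\le-3\Delta/8.
\]
By Lemma \ref{safe}, this point is never removed. So an iteration can be unsuccessful only if $f(x)-f^*\le\Delta/2$, as required.

It remains to count the batches. A volume comparison gives
\[
|X|\le(1+2\sqrt{8\kappa})^n\le(7\sqrt\kappa)^n
\]
in Step 0. By Lemmas \ref{ascent} and \ref{cut}, one iteration draws at most
\[
5\kappa\Gamma\big(2\kappa\Gamma^2n\log(7\sqrt\kappa)+1\big)\le15\,n\kappa^2\Gamma^3\log(7\sqrt\kappa)
\]
batches. Each value of $\Delta$ allows at most $\Gamma$ successful iterations and one unsuccessful iteration. There are $\lceil\log_2(\Delta_0/\epsilon)\rceil$ such values. Hence the process stops within $T$ batches, and Step 1 is executed $O(T)$ times. Each execution of Steps 2 and 3 uses $O(M)$ calls, and the result follows.
\end{proof}

\section{Fixed failure probability}\label{sec5}

We now hold $\delta_g$ fixed and let $\kappa$ grow.

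\begin{cor}\label{main}
Fix $\delta_g\in[3/4,1)$ and $\alpha\in(0,1)$, and put $r=\lfloor1/(1-\delta_g)\rfloor-2\ge2$. There are $c,\kappa_0>0$ depending only on $(\delta_g,\alpha)$, and $C$ depending only on $\delta_g$, with the following property. Let $\kappa\ge\kappa_0$, $n\ge\kappa^3$, $\eta\in[0,1/2]$ and $\varepsilon_f>0$. Consider the problems satisfying Assumptions \ref{af}--\ref{ah} and $f(0)-f^*\le\kappa\varepsilon_f$.
\begin{enumerate}
\item[(i)] For $\epsilon=C(1+\eta^2\kappa)\varepsilon_f$, there is an algorithm that on every such problem, with probability at least $3/4$, returns a point with gap at most $\epsilon$ after a number of calls polynomial in $n$ and $\kappa$.
\item[(ii)] For $\epsilon=\kappa^{-\alpha}(1+\eta^2\kappa)\varepsilon_f$ and every algorithm, there is such a problem on which, with probability at least $3/4$,
\[
N_\epsilon\ge\exp\Big(c\Big(\frac{\log\kappa}{\log\log\kappa}\Big)^r\Big).
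\]
\end{enumerate}
\end{cor}

\begin{proof}
For (i), return $0$ if $\epsilon\ge\kappa\varepsilon_f$. Otherwise apply Theorem \ref{upper} with $\Delta_0=\kappa\varepsilon_f$.

For (ii), use case (A) with $b=\lfloor\alpha\log\kappa/(25r^2\log\log\kappa)\rfloor$. Then $\delta_g\ge1-1/m$. For large $\kappa$ we have $b\ge2$ and
\[
8\log\Lambda\le8rb\,(5+3r\log b)\le\alpha\log\kappa.
\]
So $\Lambda^8\le\kappa^\alpha$, and Theorem \ref{lower} applies with $D=b^r-1$.
\end{proof}

For $n=\lceil\kappa^3\rceil$ this is the statement (\ref{law}). Case (B) narrows the remaining factor when true calls are somewhat rarer. If $D=\lceil\log^2\kappa\rceil$ and $\delta_g=1-1/(D+1)$, then $2^{D-3}$ is still superpolynomial in $\kappa$, and the gaps in Theorems \ref{lower} and \ref{upper} differ by at most a power of $\log\kappa$.

Corollary \ref{main} limits any extension of \cite{BFM} to $\delta_g\ge3/4$ that uses polynomially many calls in all dimensions.
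\begin{itemize}
\item If the gradient tolerance stays above a constant, the exponent $3$ in $\kappa^3\varepsilon_f$ can be lowered to $1$, and no further.
\item If the tolerance may shrink to $\kappa^{-s}$, the best exponent is $\max\{0,1-2s\}$. A floor independent of $\kappa$ therefore requires tolerances as small as $\kappa^{-1/2+o(1)}$.
\item If the noise is controllable, as in Section 4 of \cite{BFM}, then reaching the gap $\epsilon$ requires, on some problems, function errors as small as $\kappa^{o(1)}\epsilon/(1+\eta^2\kappa)$.
\end{itemize}
Probabilistically accurate Hessians, with error $\eta\lambda_1$, do not change these conclusions. The conclusions concern the information available to a method. They do not give the worst case of the algorithms in \cite{BFM} themselves, which assume $\delta_g<1/2$ and do not bound $t_k\eta_k$ from below.

The closest upper bounds are those of \cite{SX}, which allow frequent failures and heavy-tailed noise on nonconvex problems. Accelerated step search with unreliable gradients is studied in \cite{ZLHG}, under moment or boundedness assumptions on the gradient errors. These methods are practical, whereas Algorithm 4.1 stores exponentially many candidates and serves only to show that the lower bound is nearly sharp.

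Earlier lower bounds treat the defects separately. Those in \cite{SV,RL} concern inexact values without gradient information. Vasin and Gasnikov \cite{VG} bound the rate of gradient methods under relative error without failures, a setting with no noise floor. Huang and Zhang \cite{HZ} analyze the nonconvergence of one class of methods, probabilistic direct search. Optimization with a minority of reliable answers also appears in list-decodable learning \cite{CSV,DKPT}. There the corrupted functions are fixed in advance, or the law of the corruption does not depend on the point, so candidate gradients can be followed from one point to the next. In our construction the classes of Lemma \ref{local} merge and split as the point moves, which prevents this.

We have not determined the floor for $1/2\le\delta_g<3/4$, the exact size of the factor $\kappa^{o(1)}$, or whether (\ref{law}) can be attained with polynomial arithmetic work for all $\eta$.

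\begin{thebibliography}{99}

\bibitem{BFM} S. Bellavia, E. Fabrizi, B. Morini, Linesearch Newton-CG methods for convex optimization with noise, arXiv:2205.06710, 2022.

\bibitem{BCS} A.S. Berahas, L. Cao, K. Scheinberg, Global convergence rate analysis of a generic line search algorithm with noise, \emph{SIAM Journal on Optimization}, 31, 1489--1518, 2021.

\bibitem{survey} A.S. Berahas, L. Cao, K. Scheinberg, Stochastic and noisy oracles in smooth continuous optimization, arXiv:2610.41086, 2026.

\bibitem{Carter} R.G. Carter, On the global convergence of trust region algorithms using inexact gradient information, \emph{SIAM Journal on Numerical Analysis}, 28, 251--265, 1991.

\bibitem{CS} C. Cartis, K. Scheinberg, Global convergence rate analysis of unconstrained optimization methods based on probabilistic models, \emph{Mathematical Programming}, 169, 337--375, 2018.

\bibitem{CSV} M. Charikar, J. Steinhardt, G. Valiant, Learning from untrusted data, \emph{Proceedings of the 49th ACM Symposium on Theory of Computing}, 2017.

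\bibitem{DKPT} I. Diakonikolas, S. Karmalkar, J. Park, C. Tzamos, First order stochastic optimization with oblivious noise, arXiv:2408.02090, 2024.

\bibitem{GN} C. Guzm\'an, A. Nemirovski, On lower complexity bounds for large-scale smooth convex optimization, \emph{Journal of Complexity}, 31, 1--14, 2015.

\bibitem{HZ} C. Huang, Z. Zhang, Non-convergence analysis of probabilistic direct search, arXiv:2606.01320, 2026.

\bibitem{JSX} B. Jin, K. Scheinberg, M. Xie, High probability complexity bounds for adaptive step search based on stochastic oracles, \emph{SIAM Journal on Optimization}, 34, 2411--2439, 2024.

\bibitem{JNRS} M. Journ\'ee, Y. Nesterov, P. Richt\'arik, R. Sepulchre, Generalized power method for sparse principal component analysis, \emph{Journal of Machine Learning Research}, 11, 517--553, 2010.

\bibitem{Lit} N. Littlestone, Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm, \emph{Machine Learning}, 2, 285--318, 1988.

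\bibitem{NY} A.S. Nemirovski, D.B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.

\bibitem{RL} A. Risteski, Y. Li, Algorithms and matching lower bounds for approximately-convex optimization, \emph{Advances in Neural Information Processing Systems}, 29, 2016.

\bibitem{SX} K. Scheinberg, M. Xie, Stochastic adaptive optimization with unreliable inputs: a unified framework for high-probability complexity analysis, arXiv:2511.19411, 2025.

\bibitem{SV} Y. Singer, J. Vondr\'ak, Information-theoretic lower bounds for convex optimization with erroneous oracles, \emph{Advances in Neural Information Processing Systems}, 28, 2015.

\bibitem{VG} A. Vasin, A. Gasnikov, Applying potential theory to lower bounds for gradient methods with a relative error oracle, arXiv:2611.38643, 2026.

\bibitem{ZLHG} S. Zhang, S. Liao, C. Han, T. Guo, Safeguarded accelerated adaptive search under unreliable gradient oracles, arXiv:2604.15526, 2026.

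\end{thebibliography}
\end{document}
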